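# The Exact Precision of Masked Random Noise for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Masked Random Noise (FedMRN) replaces each model update by the Hadamard product of random noise and a 1-bit mask. It rests on the belief that choosing masks can be as effective as training parameters. We determine the precision to which this is true. Suppose that the loss sees the $d$ parameters through a fixed matrix whose leverage scores are at most $\ell\le c/\log^4 d$. No other structure or randomness is assumed of this matrix. We prove that masks over uniform or Gaussian noise reproduce any bounded update, as seen by the loss, with error $2^{-(1-\varepsilon)/\ell}$. More generally, we find a sharp threshold for quadratic error tolerances: every set of parameters must be asked to carry less than one bit per member. Beyond this threshold, every bounded quantizer with two levels per parameter fails, even one designed for the loss. As a consequence, FedMRN can reproduce the trajectory of FedAvg up to an exponentially small Gaussian perturbation, whereas post-training compression has polynomial error. These results concern the existence of masks. For log-uniform noise, we also give a polynomial-time algorithm that attains the exponent $1/\ell$ up to a logarithmic factor.

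## 1 Introduction

Federated learning (FL) [2] trains a shared model while the data stay with the clients. In each round, selected clients train locally and upload their model updates. These uploads often dominate the cost of training.

Li et al. [1] proposed **FedMRN** to reduce the upload to one bit per parameter. A client generates noise $\xi\in\mathbb R^d$ from a seed and chooses a binary or signed mask $m$. The server uses $m\odot\xi$ as the update. Their paper makes two broad claims. The first is that masked noise can replace a trained update. The second is that choosing the message with the loss in view is better than compressing after training. Both claims are supported by experiments. The convergence analysis in [1], however, treats masking as a generic unbiased compressor, and it would apply equally to masking after training.

In parameter space the first claim cannot hold, since $d$ bits describe a generic vector of $\mathbb R^d$ only to constant relative error. But the loss of an overparameterized model often sees an update $u$ only through a projection $Au\in\mathbb R^r$ with $r\ll d$. The real question is then how well the $2^d$ points $A(m\odot\xi)$ approximate $Au$. Here $A$ is dictated by the data, the server does not know it, and the only randomness is one scalar per column.

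Our main contributions are as follows.

- **A sharp threshold.** We define the *load* of an error tolerance, in bits per parameter. Masked noise meets the tolerance if the load is below one (Theorem 1). No bounded two-level quantizer meets it if the load is above one (Theorem 2).
- **Exponential precision for worst-case matrices.** A leverage bound $\ell\le c/\log^4d$ alone gives error $2^{-(1-\varepsilon)/\ell}$ (Corollary 1). When the leverage scores are equal, this exponent matches that of the best code with $d$ bits.
- **Both claims of [1].** FedMRN can reproduce FedAvg for arbitrary losses of $Aw$ (Theorem 3), and it is exponentially more accurate than post-training compression (Proposition 1).
- **An efficient variant.** With log-uniform noise, a mask with error $\sqrt d\,2^{-\Omega(1/(\ell\log d))}$ can be found in polynomial time (Proposition 2).

## 2 Related Work

### 2.1 Lottery Tickets and Supermasks

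Zhou et al. [3] observed that masks over untrained weights can give accurate networks. Existence proofs [4–6, 8] approximate a target network weight by weight inside a larger random network. The optimal bound in [5] uses Lueker's theorem on random subset sums [7], while [6] uses log-uniform weights. FedMRN has only one noise value per weight. Its errors must therefore cancel across weights, which leads to a subset-sum problem in high dimension.

### 2.2 Random Subset Sums and Discrepancy

The best signed sum of $d$ random numbers has size $2^{-(1+o(1))d}$ [9]. For independent Gaussian vectors in $\mathbb R^r$, the exponent is $d/r$ [10, 11]. For subset sums within distance $\epsilon$ of prescribed targets, Becchetti et al. [12] use $O(r^3\log\frac1\epsilon\log\frac r\epsilon)$ Gaussian vectors. The model closest to ours is that of da Cunha, d'Amore and Natale [13], where each vector is a Gaussian scalar times a Gaussian direction. They use $O(r^4\log\frac r\epsilon)$ vectors and conjecture that an almost linear number suffices.

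All these results need random directions. For worst-case directions, discrepancy rounding [14] gives error $O(\sqrt\ell)$ in each direction. We show that one random scalar per vector turns this polynomial bound into an exponential one, and we identify the exponent.

### 2.3 Communication Compression

DRIVE and EDEN [15] compress an update without looking at the loss. GPTQ [16] and DiscQuant [17] use data to round weights to a grid. Harbuzova, Ordentlich and Polyanskiy [18] show that one unstructured random codebook is within $0.11$ bit per coordinate of optimal for all quadratic losses. Their guarantee has a fixed additive slack in the distortion, so it does not address exponential precision.

Our threshold has the form of Steinberg's resolvability region for multiple-access channels [19]. That theory has a fixed number of users and a growing block length. Here there are $d$ users, each with two codewords of length one. Our selection rule is a likelihood encoder in the sense of [20]. The proof also uses the spread theorem [21–23], McDiarmid's replacement argument [24], and ideas from matroid sampling [25] and $\ell_1$ row sampling [26].

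## 3 Methodology

### 3.1 Problem Formulation

In round $t$, FedAvg selects a set $\mathcal C_t$ of $K$ clients and averages their updates with weights $p'_k$:
$$w^{t+1}=w^t+\sum_{k\in\mathcal C_t}p'_k\,u^t_k .$$
FedMRN replaces $u^t_k$ by $\sigma\,m^t_k\odot\xi^t_k$. Here $\sigma$ is the noise magnitude, $\xi_k^t$ is fresh noise, and $m^t_k\in\mathcal M^d$. We treat both $\mathcal M=\{0,1\}$ and $\mathcal M=\{-1,1\}$. We regard seeds as ideal randomness and set $\sigma=1$ unless stated otherwise.

Let $V\subseteq\mathbb R^d$ be the $r$-dimensional subspace that the loss sees. Let the rows of $A\in\mathbb R^{r\times d}$ be an orthonormal basis of $V$, and let $a_1,\dots,a_d$ be the columns of $A$. With $|\cdot|$ the Euclidean norm, put
$$P=A^\top A,\qquad \ell=\max_i|a_i|^2\ge \frac rd,\qquad \Sigma_S=\sum_{i\in S}a_ia_i^\top .$$
The numbers $|a_i|^2=P_{ii}$ are the *leverage scores* of $V$.

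For a linearized network, $V$ is the row space of the Jacobian. For a layer whose inputs lie in a subspace $U$, it is the space of matrices with rows in $U$, and it has the same $\ell$ as $U$. The second description is exact, whatever nonlinear network follows the layer.

A *tolerance* is an $r\times r$ matrix $N$ with $0\prec N\preceq I$. It defines the quadratic error $\|x\|_H^2=x^\top Hx$, where $H=A^\top N^{-1}A$. Given an update $u$, we want to choose $m$ so that $A(m\odot\xi)$ has nearly the law $\mathcal N(Au,N)$. Define
$$\mathcal I(S)=\frac12\log_2\frac{\det(I+N)}{\det(\Sigma_{S^c}+N)},\qquad 
\varrho=\max_{\emptyset\ne S\subseteq[d]}\frac{\mathcal I(S)}{|S|}. \tag{1}$$
For independent standard Gaussian vectors $X$ and $X'$, $\mathcal I(S)$ is the mutual information between $X_S$ and $AX+N^{1/2}X'$. It counts the bits that only the parameters in $S$ can supply. We call $\varrho$ the *load*.

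### 3.2 Coarse and Fine Masking

All masks share the same noise values, which makes a direct second-moment argument difficult in high dimension. We therefore work at two scales. A small reserve of parameters first reaches polynomial precision. The low-order digits of the remaining noise then supply the exponential precision.

Let $d^{-b}$ be the desired failure probability and let $\beta>0$ be a small constant. Set
$$\delta=d^{-2b-2},\qquad h=\delta/d,\qquad s=\delta^2/d^2,\qquad L=\lceil\log_2(d/s)\rceil .$$
Assign each index independently to one of the following blocks.

| Block | Probability | Role |
|---|---|---|
| $B_0$ | $\beta$ | moves the sum near the target |
| $B$ | $\beta$ | solves a subset-sum problem to precision of order $s$ |
| $D_1,\dots,D_L$ | $\beta/L$ each | lets signed masks on $B$ act as binary masks |
| $F$ | $\beta$ | has mask $1$ and smooths the sum |
| $M$ | $1-4\beta$ | supplies the exponential precision |

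The *reserve* is $B_0\cup B\cup D_1\cup\dots\cup D_L$. Let $p$ be the noise density. On the reserve, draw the noise uniformly from $[-1,1]$. On $F\cup M$, put $\xi_i=\xi_i^0+\eta_i$. Here $\eta_i\sim\mathcal N(0,h^2)$, and $\xi^0_i$ is independent of it, with density
$$p_0=\frac{p-\tfrac{3\beta}2\mathbf 1_{[-1,1]}}{1-3\beta}.$$
Without $\eta$, this procedure gives exactly the true noise law. We will see that $\eta$ changes that law negligibly.

**Coarse masking.** A *candidate* is a pair $(m,z)$, where $z\in\mathbb R^r$ and $m$ is a mask on $F\cup M$ equal to $1$ on $F$. Vectors on a block are extended by zero. The candidate is *valid* if $\Sigma_F\succeq\frac\beta2I$ and some mask $\tilde m$ on the reserve satisfies
$$A(\tilde m\odot\xi)=Au+z-A(m\odot\xi^0)+e,\qquad |e|\le s. \tag{2}$$
We complete $m$ by the lexicographically first such $\tilde m$. Neither validity nor $e=e(m,z)$ depends on $\eta$.

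**Fine masking.** The completed mask produces the vector $Au+Y$, where
$$Y(m,z)=z+e(m,z)+A(m\odot\eta). \tag{3}$$
Let $\varphi_N$ be the density of $\mathcal N(0,N)$. We draw a valid candidate with density proportional to $\varphi_N(Y(m,z))$, relative to uniform $m$ and Lebesgue measure in $z$.

### 3.3 The Federated Procedure

The message format and the server are those of FedMRN. Only the client's choice of mask changes, and the server needs neither $A$ nor $N$.

**Algorithm 1 (client side).**

1. Compute a local update $u$ and generate $\xi$ from a fresh seed.
2. Sample the blocks and $(\xi^0,\eta)$ from their conditional law given $\xi$.
3. Draw a valid candidate with weight $\varphi_N(Y)$ and complete its mask. If the weights cannot be normalized, use any mask.
4. Upload the mask and the seed.

## 4 Precision Analysis

Fix $\varepsilon\in(0,1)$ and $b\ge1$. The constants $c,C>0$ depend only on $\varepsilon$, $b$ and the noise law. All proofs are in the Appendix.

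**Assumption 1 (Noise).** The entries of $\xi$ are independent, with a common symmetric subgaussian density $p$. This density has bounded variation and is bounded away from zero on $[-1,1]$.

**Assumption 2 (Small leverage).** We have $d\ge2$ and $\ell\le c/\log^4d$, for a sufficiently small $c$.

Assumption 1 covers the uniform and Gaussian noise used in [1]. Assumption 2 allows $r$ to be as large as $cd/\log^4d$. It also allows sparse and block-structured matrices.

**Theorem 1 (Achievability).** *Let Assumptions 1 and 2 hold, and suppose that $\varrho\le1-\varepsilon$. For every $u$ with $\|u\|_\infty\le c$, Algorithm 1 returns a mask with*
$$d_{\rm TV}\big(\operatorname{law}(A(m\odot\xi)),\ \mathcal N(Au,N)\big)\le d^{-b}.$$
*In particular, $\|m\odot\xi-u\|_H\le d$ with probability at least $1-2d^{-b}$. This holds for both binary and signed masks.*

**Theorem 2 (Converse).** *Let Assumption 2 hold, and suppose that $\varrho\ge1+\varepsilon$. Let $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_d$, where each $\mathcal Q_i\subseteq[-d,d]$ has at most two elements and may depend on $A$ and $N$. Then, for $u\sim\mathcal N(0,I/d)$,*
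$$\mathbb P\Big(\min_{x\in\mathcal Q}\|x-u\|_H\le d\Big)\le2^{-\varepsilon/(4\ell)}+e^{-d}.$$

With high probability, masked noise is such a quantizer and this $u$ satisfies $\|u\|_\infty\le c$. The threshold is therefore $\varrho=1$. Noise drawn without knowledge of the loss reaches the same threshold as the best levels designed for it.

**Corollary 1 (Exponential precision).** *The load satisfies*
$$\varrho\le\tfrac12\max_i\big(\log_2(I+H)\big)_{ii}.$$
*Under Assumptions 1 and 2, the conclusion of Theorem 1 therefore holds for $N=\tau^2I$ with*
$$\tau=2^{-(1-\varepsilon)/\ell}.$$
*In particular, $|A(m\odot\xi-u)|\le d\tau$ with probability at least $1-2d^{-b}$.*

**Theorem 3 (Reproducing FedAvg).** *Let Assumptions 1 and 2 hold for a subspace $V$ known to the clients. Suppose that all local updates satisfy $\|u_k^t\|_\infty\le G$. Suppose also that the joint law of the selected clients and their projected updates $Au^t_k$ depends on the past only through $Aw^1,\dots,Aw^t$.*

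*Run FedMRN with $\sigma=G/c$, applying Algorithm 1 to $u_k^t/\sigma$ with $N=\tau^2I$. From the same initial model, run FedAvg with independent $\mathcal N(0,\sigma^2\tau^2I)$ noise added to each update. The two runs can be coupled so that their projected models $Aw^t$ agree through $R$ rounds with probability at least $1-RKd^{-b}$.*

**Remark 1.** The hypothesis on local training holds for SGD with bounded gradients on any sample losses that depend only on $Aw$. No convexity, smoothness or similarity of clients is needed. For comparison, the bounds of [1] contain a relative masking error $q$. At the noise level used in those theorems, an update of norm at most $\alpha$ is mapped into $\{\pm\alpha\}^d$, so $q\ge\sqrt d-1$. In Theorem 3, the masking error seen by the loss is Gaussian with total variance $r\sigma^2\tau^2$.

**Remark 2 (Deep networks).** Consider a network $z_{j+1}=\phi(W_jz_j)$ with $D$ layers and a 1-Lipschitz activation. Fix an update $u$ of all layers with $\|u\|_\infty\le c$. Let $U_j$ be the span of the inputs to layer $j$ of the updated network on a client's data. Let $V$ consist of the tuples of matrices whose $j$th member has rows in $U_j$, and suppose that $V$ satisfies Assumption 2.

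For the mask of Corollary 1, the activations $\hat z_j$ of the masked network obey
$$|\hat z_{j+1}-z_{j+1}|\le\Lambda|\hat z_j-z_j|+d\tau|z_j|,$$
where $\Lambda\ge1$ bounds the operator norms of the masked layers. The outputs on the data thus agree within $D\Lambda^{D-1}d\tau\max_j|z_j|$. No width or depth is added.

**Remark 3 (Subset sums).** In the model of [13], condition on the Gaussian directions. For $d\ge Cr$, their matrix has singular values $\Theta(\sqrt d)$ and leverage $O((r+\log d)/d)$ with high probability. By Corollary 1, a given target of norm at most $\sqrt d$ is within $\epsilon$ of a subset sum, with high probability, once
$$d\ge C(r+\log d)\big(\log(1/\epsilon)+\log^4d\big).$$
This is the almost linear dependence conjectured there, for subsets of unrestricted size.

## 5 Comparisons

### 5.1 Comparison with Post-Training Compression

By a post-training compressor we mean one whose encoder sees only the update and shared randomness.

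**Proposition 1.** *Let $V$ be a uniformly random subspace of dimension $r\ge2$, and let $u$ be uniform on its unit sphere. Let $\hat u$ be decoded from a $d$-bit message and independent shared randomness.*

1. *Every post-training compressor has $\mathbb E|A(\hat u-u)|^2\ge(r-1)/(32d)$.*
2. *Every code has $|A(\hat u-u)|\ge2^{-d/(r-1)}$ with probability at least $1/2$, even if both parties know $V$.*
3. *If $\log d\ll r\ll d/\log^4d$, then FedMRN under Assumption 1 attains $|A(\hat u-u)|\le2^{-(1-\varepsilon)d/r}$ with probability tending to one.*

### 5.2 Impact of the Noise and the Leverage

The threshold is the same for all laws in Assumption 1. It fails for Bernoulli noise, which is the law analyzed in [1]. Indeed, if $V$ is spanned by the all-ones vector and $\xi\in\{\pm1\}^d$, then $A(m\odot\xi)$ takes at most $d+1$ values.

Some logarithm is needed in Assumption 2. Let $V$ be spanned by the indicators of $\ell d$ disjoint groups of size $1/\ell$, and let every entry of $u$ equal $c$. A given group has all its noise in $[-c/2,c/2]$ with probability at least $e^{-C/\ell}$, and then no mask comes close to $u$. If $1/\ell$ is a small multiple of $\log d$, this happens in some group with high probability.

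### 5.3 Training Complexity

Algorithm 1 is not efficient, and this is likely unavoidable. Signed masks over Gaussian noise include number partitioning as the case $r=1$. Under a subexponential lattice assumption, no polynomial-time algorithm attains error $2^{-\log^{3+\varepsilon}d}$ for that problem [29]. A different noise law avoids the obstacle.

**Proposition 2.** *Let $L'=\lfloor c/(\ell\log d)\rfloor\ge1$, and let $\xi_i=\pm2^{-J_i}$ with independent $J_i$ uniform on $\{1,\dots,L'\}$. With probability at least $1-d^{-b}$, the following holds for all $u$ with $\|u\|_\infty\le1/(4L')$. A signed mask with*
$$|A(m\odot\xi-u)|\le\sqrt d\,2^{-L'}$$
*can be found with $L'$ linear programs and an expected $O(L')$ stochastic roundings.*

## 6 Conclusion and Takeaways

When leverage scores are small, masks over ordinary noise can replace a trained update up to the precision allowed by counting bits. The count must be made on every set of parameters. The exponential gain over post-training compression comes from the client's knowledge of the loss, and the server's decoder does not change.

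Three questions remain. First, the weakest usable leverage condition lies between $1/\log^4d$ and $1/\log d$. Second, Theorem 3 needs a common fixed subspace, so it does not cover features that move between rounds. Third, our theorems describe the best masks, and we do not know how close the gradient-based mask training of [1] comes to them.

# Appendix

## A Notations and General Lemmas

### A.1 Additional Notations

Choose $\beta\le\varepsilon/12$ so that $p\ge2\beta$ on $[-1,1]$. The constant $c$ is chosen last. Since $\ell\ge1/d$, a small $c$ also forces $d$ to be large.

Let $Z_S=\{\sum_{i\in S}x_ia_i:|x_i|\le1\}$ and $Z=Z_{[d]}$. The norm with unit ball $Z$ is $\|y\|_Z=\min\{\|x\|_\infty:Ax=y\}$. Since $AA^\top=I$,
$$|y|/\sqrt d\ \le\ \|y\|_Z\ \le\ \max_i|\langle a_i,y\rangle|. \tag{4}$$
Suppose that $y=Ax$, where $x$ has independent centered $O(1)$-subgaussian entries, or that $y$ is centered Gaussian with covariance at most $2I$. Then each $\langle a_i,y\rangle$ is $O(\sqrt\ell)$-subgaussian. By (4),
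$$\mathbb P(\|y\|_Z>\omega)\le\delta,\qquad\text{where }\ \omega:=C\sqrt{\ell\log d}\le C\sqrt c\,(\log d)^{-3/2}. \tag{5}$$

For every positive definite matrix $\Gamma$ and index set $S$,
$$\log\det\Gamma_{SS}\ge\sum_{i\in S}(\log\Gamma)_{ii}. \tag{6}$$
To see this, sum Jensen's inequality $\log\langle v,\Gamma v\rangle\ge\langle v,(\log\Gamma)v\rangle$ over an orthonormal eigenbasis of $\Gamma_{SS}$. We also have $(I+H)^{-1}=I-A^\top(I+N)^{-1}A$, so Sylvester's determinant identity gives
$$\det\big((I+H)^{-1}\big)_{SS}=\det\big(I-(I+N)^{-1}\Sigma_S\big)=4^{-\mathcal I(S)}. \tag{7}$$

A set is *$\vartheta$-random* if it contains each element independently with probability $\vartheta$. A set $S\subseteq[d]$ is a *$\vartheta$-sample* if
$$\tfrac\vartheta2I\preceq\Sigma_S\preceq2\vartheta I\qquad\text{and}\qquad Z_S\supseteq\tfrac\vartheta2Z .$$

### A.2 Cited Results

**Spread theorem** [21–23]. There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $\delta\in(0,\frac12]$. Let $\mathcal X$ be a random subset of a finite set, with $|\mathcal X|\le k$ and $\mathbb P(\mathcal T\subseteq\mathcal X)\le q^{|\mathcal T|}$ for every $\mathcal T$. If $C_0q\log(k/\delta)\le\vartheta\le1$, then a $\vartheta$-random set contains a member of the support of $\mathcal X$ with probability at least $1-\delta$.

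**Matrix Chernoff bound** [27]. Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\ell$, with $\mathbb EX=\mu I$. Each of the events $\lambda_{\min}(X)\le\mu/2$ and $\lambda_{\max}(X)\ge2\mu$ has probability at most $ne^{-\mu/(8\ell)}$.

**Contraction principle** [28, proof of Theorem 4.12]. For independent uniform signs $\zeta_i$, a bounded set $\mathcal T\subseteq\mathbb R^d$ and $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sup_{t\in\mathcal T}\sum_i\zeta_i|t_i|\Big)\le\mathbb E\exp\Big(\lambda\sup_{t\in\mathcal T}\sum_i\zeta_it_i\Big).$$

### A.3 General Lemmas

All lemmas are proved in Appendix F.

**Lemma 1 (Sampling).** *Let $S\subseteq[d]$ be $\vartheta$-random.*

*(a) $S$ is a $\vartheta$-sample with probability at least $1-4de^{-\vartheta/(64\ell)}$.*

*(b) For $j\ge1$, the probability that $\Sigma_S$ has at least $j$ eigenvalues below $\vartheta/2$ is at most $(de^{-\vartheta/(8\ell)})^j$.*

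**Lemma 2 (Progressive rounding).** *Let $D_1,\dots,D_k$ be disjoint $\vartheta$-samples, with $\vartheta\ge64\ell\log(4d)$. If $\|y\|_Z\le\vartheta/4$, there are signs $\chi_i$ with*
$$\Big\|y-\sum_{j=1}^k2^{-j}\sum_{i\in D_j}\chi_ia_i\Big\|_Z\le2^{-k}\vartheta/4 .$$
*They can be found with $k$ linear programs and at most $2k$ stochastic roundings in expectation.*

**Lemma 3 (Gaussian envelopes).** *Let $\Gamma\succ0$ have eigenvalues $\lambda_j$, and let $t>0$. Then*
$$\int\sup_{|e|\le t}\varphi_\Gamma(z+e)\,dz\le\prod_j\Big(1+\frac t{\sqrt{\lambda_j}}\Big),\qquad
\int\Big(\varphi_\Gamma(z)-\inf_{|e|\le t}\varphi_\Gamma(z+e)\Big)dz\le\sum_j\frac t{\sqrt{\lambda_j}}.$$

## B Proof of Theorem 1

We need three more lemmas, under the hypotheses of the theorem. The first two justify coarse masking. The third is the only place where the load is used.

**Lemma 4 (Subset sums).** *With probability $1-O(\delta)$, the block $B$ has the following property. For each fixed $y$ with $\|y\|_Z\le\omega$, with probability at least $1-\delta$ over $\xi_B$, some $S\subseteq B$ satisfies $|\sum_{i\in S}\xi_ia_i-y|\le s/4$.*

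**Lemma 5 (Coarse masking).** *With probability $1-O(\delta)$, the blocks have the following property. For each fixed $y$ with $\|y\|_Z\le\beta/8$, with probability $1-O(\delta)$ over the reserve noise, some mask $\tilde m$ on the reserve satisfies $|A(\tilde m\odot\xi)-y|\le s$.*

**Lemma 6 (Degenerate directions).** *Let $T\subseteq[d]$ be $(\frac12-2\beta)$-random, and let $\kappa=O(\delta/d)$. Then*
$$\mathbb E\prod_{j=1}^r\Big(1+\frac\kappa{\sqrt{\lambda_j(\Sigma_T+N)}}\Big)\le1+O(\delta).$$

The density $p_0$ has bounded variation, so $\|p_0(\cdot+t)-p_0\|_1\le C|t|$. The noise of Section 3.2 is therefore within total variation $O(dh)=O(\delta)$ of the true noise. It suffices to analyze Algorithm 1 in that model.

Let $\mathbf 1(m,z)$ indicate that $(m,z)$ is valid. For a Borel set $\mathcal K\subseteq\mathbb R^r$, define
$$W(\mathcal K)=\mathbb E_m\int\mathbf 1(m,z)\,\mathbf 1_{\mathcal K}(Y)\,\varphi_N(Y)\,dz,\qquad W=W(\mathbb R^r),$$
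where $Y=Y(m,z)$ and $m$ is uniform on $M$. These quantities are functions of the blocks and the noise. Given those, Algorithm 1 produces $Y\in\mathcal K$ with probability $W(\mathcal K)/W$. Write $\gamma_N=\mathcal N(0,N)$.

**First moment.** By Lemmas 1 and 5, we may assume at a cost $O(\delta)$ that $\Sigma_F\succeq\frac\beta2I$ and that the blocks have the property in Lemma 5. Given $m$, the vector $A(m\odot\eta)$ has a centered Gaussian density $\psi$, with covariance between $\frac\beta2h^2I$ and $I$. Since $e$ and validity do not depend on $\eta$, (3) gives
$$\mathbb E_\eta W(\mathcal K)=\mathbb E_m\int_{\mathcal K}\varphi_N(y)\int\mathbf 1(m,z)\,\psi\big(y-z-e(m,z)\big)\,dz\,dy .$$
By Lemma 3, replacing $e$ by $0$ increases the inner integral by at most $O(rs/h)=O(\delta)$. Hence
$$\mathbb EW(\mathcal K)\ge\gamma_N(\mathcal K)-O(\delta)-\mathbb P\big((m,z)\text{ is not valid}\big),$$
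where $z$ now has density $\varphi_N*\psi$.

Given the blocks, the target $Au+z-A(m\odot\xi^0)$ in (2) is independent of the reserve noise. By (5), its $Z$-norm is at most $c+2\omega\le\beta/8$ with probability at least $1-2\delta$. Lemma 5 now yields
$$\mathbb EW(\mathcal K)\ge\gamma_N(\mathcal K)-O(\delta), \tag{8}$$
uniformly in $\mathcal K$.

**Second moment.** Let $m'$ be an independent copy of $m$, and put $T=\{i\in M:m_i\ne m_i'\}$. Averaged over the blocks, $T$ is $(\frac12-2\beta)$-random. Given the blocks, $m$ and $m'$, let $\Gamma$ be the covariance of
$$\big(A(m\odot\eta)+g,\ A(m'\odot\eta)+g'\big)\in\mathbb R^{2r},$$
where $g,g'\sim\gamma_N$ are independent. Integrating over $\eta$ and applying Lemma 3 gives
$$\begin{aligned}\mathbb EW^2&=\mathbb E\iint\mathbf 1(m,z)\,\mathbf 1(m',z')\,\varphi_\Gamma(z+e,\,z'+e')\,dz\,dz'\\
&\le\mathbb E\Big[\mathbf 1\{\Sigma_F\succeq\tfrac\beta2I\}\prod_{j=1}^{2r}\Big(1+\frac{2s}{\sqrt{\lambda_j(\Gamma)}}\Big)\Big].\end{aligned} \tag{9}$$
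The quadratic form of $\Gamma$ is
$$\Gamma[\theta,\theta']=h^2\sum_{i\in F\cup M}\langle a_i,m_i\theta+m_i'\theta'\rangle^2+\theta^\top N\theta+\theta'^\top N\theta'.$$
Put $v=\theta+\theta'$. The block $F$ contributes at least $\frac\beta2h^2|v|^2$. For $i\in T$, we have $m_i\theta+m_i'\theta'=(m_i-m_i')\theta+m_i'v$ and $|m_i-m_i'|\ge1$. Therefore
$$\langle a_i,\theta\rangle^2\le2\langle a_i,m_i\theta+m_i'\theta'\rangle^2+2\langle a_i,v\rangle^2 .$$
Summing over $T$ and using $h\le1$, we obtain
$$|v|^2+\theta^\top(\Sigma_T+N)\theta\le Ch^{-2}\,\Gamma[\theta,\theta'].$$
The map $(\theta,\theta')\mapsto(v,\theta)$ has singular values in $[\frac12,2]$. By the Courant–Fischer theorem, the ordered eigenvalues of $\Gamma$ are at least $h^2/C$ times those of $I\oplus(\Sigma_T+N)$. Put $\kappa=Cs/h=O(\delta/d)$. Then (9) and Lemma 6 give
$$\mathbb EW^2\le(1+\kappa)^r\,(1+O(\delta))=1+O(\delta). \tag{10}$$

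**Conclusion.** By (8) and (10), $\mathbb E(W-1)^2=O(\delta)$. Since $0\le W(\mathcal K)\le W$,
$$\mathbb P(Y\in\mathcal K)\ge\mathbb EW(\mathcal K)-\mathbb E|W-1|\ge\gamma_N(\mathcal K)-O(\sqrt\delta).$$
This holds for every $\mathcal K$, so the total variation distance is $O(\sqrt\delta)\le d^{-b}$. The last assertion of the theorem follows because $Y^\top N^{-1}Y$ is chi-squared with $r\le d$ degrees of freedom under $\gamma_N$. ∎

## C Proof of Theorem 2

Fix a nonempty $S$ with $\mathcal I(S)\ge(1+\varepsilon)|S|$, and let $\Gamma=(I+H)^{-1}$. Since $0\preceq I-\Gamma\preceq P$, we have $\operatorname{tr}(I-\Gamma_{SS})\le\ell|S|$.

Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $\Gamma_{SS}$ below $\frac12$, with orthonormal eigenvectors $v_1,\dots,v_k$. Then $k\le2\ell|S|$. The other eigenvalues have product at least $4^{-\ell|S|}$, because $1-t\ge4^{-t}$ on $[0,\frac12]$. By (7),
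$$\prod_{j\le k}\sqrt{\mu_j}\le2^{-(1+\varepsilon-\ell)|S|}.$$
In particular $k\ge1$, and so $|S|\ge1/(2\ell)$.

We have $|u|\le d$ with probability at least $1-e^{-d}$. Suppose that this holds and that some $x\in\mathcal Q$ has $\|x-u\|_H\le d$. Then
$$(x-u)^\top\Gamma^{-1}(x-u)=|x-u|^2+\|x-u\|_H^2\le d^4 .$$
By Cauchy–Schwarz, $|\langle v_j,x_S-u_S\rangle|\le d^2\sqrt{\mu_j}$ for all $j\le k$.

The variables $\langle v_j,u_S\rangle$ are independent $\mathcal N(0,1/d)$. For fixed $x_S$, these $k$ inequalities thus hold with probability at most $d^{3k}\prod_j\sqrt{\mu_j}$. There are at most $2^{|S|}$ choices of $x_S$, so the total probability is at most
$$2^{-(\varepsilon-\ell-6\ell\log_2d)|S|}\le2^{-\varepsilon|S|/2}\le2^{-\varepsilon/(4\ell)}.\qquad∎$$

## D Proofs of Corollary 1 and Theorem 3

**Corollary 1.** The bound on $\varrho$ follows from (6) and (7). For $N=\tau^2I$, we have $\log_2(I+H)=\log_2(1+\tau^{-2})\,P$. Hence
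$$\varrho\le\ell\big(\log_2(1/\tau)+\tfrac12\big)\le1-\varepsilon/2 .$$
Apply Theorem 1 with $\varepsilon/2$. ∎

**Theorem 3.** Algorithm 1 is jointly measurable in $u$ and $\xi$, since its weights are Borel functions of $u$ and the noise. Suppose that the projected models agree up to round $t$. Couple the selected clients and their projected updates to be equal.

The noise is fresh, so Corollary 1 applies conditionally on the updates. Each projected message $\sigma A(m_k^t\odot\xi_k^t)$ can then be coupled with an $\mathcal N(Au_k^t,\sigma^2\tau^2I)$ vector, independently over clients, with failure probability at most $d^{-b}$. If all $K$ couplings succeed, the projected models agree in round $t+1$. A union bound over the $RK$ messages completes the proof. ∎

## E Proofs of Propositions 1 and 2

**Proposition 1.** A ball of radius $t<1$ covers at most a fraction $t^{n-1}/2$ of the unit sphere of $\mathbb R^n$. Indeed, the covered cap has base radius at most $t$, so its area is at most that of a hemisphere of radius $t$. Condition on the shared randomness.

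For part 1, $u$ is uniform on the sphere of $\mathbb R^d$. Taking $n=d$ and $t=\frac14$ gives $\mathbb P(|\hat u-u|\le\frac14)\le2^{1-d}$, so $\mathbb E|\hat u-u|^2\ge\frac1{32}$. Given $u$ and $\hat u$, the space $V$ is spanned by $u$ and a uniformly random $(r-1)$-dimensional subspace of $u^\perp$. Thus $\mathbb E[P\mid u,\hat u]\succeq\frac{r-1}{d-1}I$, which proves the claim.

For part 2, condition on $V$ and project the codewords onto it. Then take $n=r$ and $t=2^{-d/(r-1)}$.

For part 3, each $P_{ii}$ has the law $\mathrm{Beta}(\frac r2,\frac{d-r}2)$. Chi-squared concentration and a union bound give $\ell=(1+o(1))r/d$ with probability tending to one. Also $\|u\|_\infty\le\sqrt\ell\le c$. Apply Corollary 1 with $\varepsilon/2$, and absorb the factor $d$ into the exponent. ∎

**Proposition 2.** The sets $D_j=\{i:J_i=j\}$ are disjoint and $(1/L')$-random. By Lemma 1(a), they are all $(1/L')$-samples with probability at least $1-d^{-b}$. Apply Lemma 2 to $y=Au$, and set $m_i=\chi_i\operatorname{sign}(\xi_i)$. The error bound follows from (4). ∎

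## F Proofs of Lemmas

### F.1 Proof of Lemma 1

(a) The matrix Chernoff bound gives the two spectral inequalities, with total failure probability at most $2de^{-\vartheta/(8\ell)}$. For the inclusion, we argue as in $\ell_1$ row sampling [26].

Let $Z^\circ=\{\theta:\sum_i|\langle a_i,\theta\rangle|\le1\}$ be the polar of $Z$, and put
$$X=\sup_{\theta\in Z^\circ}\sum_i\big(\vartheta-\mathbf 1_S(i)\big)|\langle a_i,\theta\rangle| .$$
Comparing support functions shows that $X\le\vartheta/2$ implies $Z_S\supseteq\frac\vartheta2Z$. Symmetrization, contraction and (4) give
$$\mathbb Ee^{\lambda X}\le\mathbb E\exp\Big(2\lambda\Big\|\sum_{i\in S}\zeta_ia_i\Big\|_Z\Big)\le2\sum_{k=1}^d\prod_{i=1}^d\Big(1+\vartheta\big(\cosh(2\lambda P_{ki})-1\big)\Big).$$
Take $\lambda=1/(16\ell)$. We have $|P_{ki}|\le\ell$, $\sum_iP_{ki}^2\le\ell$, and $\cosh t-1\le t^2$ for $|t|\le1$. The right side is thus at most $2de^{\vartheta/(64\ell)}$. Markov's inequality gives $\mathbb P(X>\vartheta/2)\le2de^{-\vartheta/(64\ell)}$.

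(b) For a symmetric matrix $X$ and $j\le r$, let $X^{[j]}$ be its additive compound on $\bigwedge^j\mathbb R^r$. This operator is linear in $X$, and its eigenvalues are the sums of $j$ eigenvalues of $X$ with distinct indices. Hence $(a_ia_i^\top)^{[j]}$ is positive semidefinite with norm at most $\ell$, and $\mathbb E\,\Sigma_S^{[j]}=j\vartheta I$.

The event in question implies $\lambda_{\min}(\Sigma_S^{[j]})\le j\vartheta/2$. By the matrix Chernoff bound, this has probability at most $\binom rje^{-j\vartheta/(8\ell)}$. ∎

### F.2 Proof of Lemma 2

Suppose that before step $j$ the residual has $Z$-norm at most $2^{-j}\vartheta/2$. This holds for $j=1$. A linear program writes the residual as $2^{-j}\sum_{i\in D_j}x_ia_i$ with $|x_i|\le1$.

Draw independent signs $\chi_i$ with means $x_i$. Since $a_n^\top\Sigma_{D_j}a_n\le2\vartheta\ell$ for every $n$, Hoeffding's inequality gives
$$\mathbb P\Big(\max_n\Big|\Big\langle a_n,\sum_{i\in D_j}(\chi_i-x_i)a_i\Big\rangle\Big|>\frac\vartheta4\Big)\le2de^{-\vartheta/(64\ell)}\le\frac12 .$$
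Redraw until the maximum is at most $\vartheta/4$. By (4), the new residual has $Z$-norm at most $2^{-j}\vartheta/4$, which continues the induction. ∎

### F.3 Proof of Lemma 3

Work in an eigenbasis of $\Gamma$, and enlarge the ball $|e|\le t$ to the cube $\|e\|_\infty\le t$. The supremum and the infimum then factor over coordinates.

In one dimension with variance $\lambda$, the supremum integrates to $1+2t/\sqrt{2\pi\lambda}\le1+t/\sqrt\lambda$. The infimum integrates to $\mathbb P(|\mathcal N(0,\lambda)|>t)\ge\max(0,1-t/\sqrt\lambda)$. Multiplying over coordinates proves both bounds. ∎

### F.4 Proof of Lemma 4

Put
$$\vartheta=c_1(\log d)^{-3/2},\qquad \nu=\frac1{4\sqrt{\log d}},\qquad t=\frac s{8d},\qquad n=\lceil16d/s\rceil ,$$
where $c_1$ is small enough that $4C_0(\vartheta/\nu)\log(d/\delta)\le1$.

Let $S$ be a $\vartheta$-random subset of $B$. Unconditionally, $S$ is $\beta\vartheta$-random. By Lemma 1(a) and Markov's inequality, with probability $1-O(\delta)$ the block $B$ is such that $S$ is a $\beta\vartheta$-sample with conditional probability at least $\frac34$. Fix such a block $B$ and a target $y$. By (5), we may assume that $\omega\le\beta\vartheta/4$.

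**A random real solution.** When $S$ is a $\beta\vartheta$-sample, choose $x^0\in[-\frac12,\frac12]^S$ with $Ax^0=y$. Let $\Pi$ be the projection of $\mathbb R^S$ onto the row space of the matrix $(a_i)_{i\in S}$. Then
$$\Pi_{ii}=a_i^\top\Sigma_S^{-1}a_i\le\frac{2\ell}{\beta\vartheta}.$$
For a standard Gaussian $g\in\mathbb R^S$, put
$$x=x^0+\nu\,(I-\Pi+t\Pi)\,g .$$
With probability at least $\frac23$, we have $\|x\|_\infty\le1$ and $|g|\le d$. In that case $|Ax-y|\le t|g|\le s/8$. Let $\mathcal E$ be the event that $S$ is a $\beta\vartheta$-sample and these bounds hold. Then $\mathbb P(\mathcal E)\ge\frac12$.

Given $S$, the covariance of $x$ is $\nu^2\Gamma$, where $\log\Gamma=-2\log(1/t)\,\Pi$. For $T\subseteq S$, (6) and Assumption 2 give
$$\log\det\Gamma_{TT}\ge-\frac{4\ell\log(1/t)}{\beta\vartheta}\,|T|\ge-|T| .$$
Hence the density of $x_T$ given $S$ is at most $\nu^{-|T|}$.

**Applying the spread theorem.** Divide $[-1,1]$ into $n$ equal intervals. Conditionally on $\mathcal E$, let $\mathcal X\subseteq B\times[n]$ consist of the pairs formed by an index $i\in S$ and the interval containing $x_i$. Each fiber $\{i\}\times[n]$ contains at most one element of $\mathcal X$. A set of $k\ge1$ pairs with distinct indices lies in $\mathcal X$ with probability at most
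$$2\vartheta^k\Big(\frac2{\nu n}\Big)^k\le\Big(\frac{4\vartheta}{\nu n}\Big)^k .$$
By the spread theorem, a $\frac1n$-random subset of $B\times[n]$ contains a member of the support of $\mathcal X$ with probability at least $1-\delta$.

**One noise value per index.** Following [24], replace the random subset of each fiber by a single uniform element, one fiber at a time. Fix all other fibers. Either success is already certain, or it occurs exactly when the current fiber meets some fixed set of $k$ intervals. In the latter case, the replacement changes the success probability from $1-(1-\frac1n)^k$ to $k/n$, which is no smaller.

After all replacements, the random set has the law of the intervals containing the $\xi_i$. So with probability at least $1-\delta$, some outcome $(S,x)$ in $\mathcal E$ has $|\xi_i-x_i|\le2/n$ for all $i\in S$. For this outcome,
$$\Big|\sum_{i\in S}\xi_ia_i-y\Big|\le\frac s8+\frac{2\sqrt d}n\le\frac s4 .\qquad∎$$

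### F.5 Proof of Lemma 5

By Lemmas 1 and 4, the following hold with probability $1-O(\delta)$: $B_0$ is a $\beta$-sample, each $D_j$ is a $(\beta/L)$-sample, and $B$ has the property in Lemma 4. Fix such blocks.

Write $y=\sum_{i\in B_0}x_ia_i$ with $|x_i|\le\frac14$. Since $\mathbb E\max(\xi_i,0)=\frac14$, either mask alphabet permits independent randomized choices with $\mathbb E[\tilde m_i\xi_i]=x_i$. By (5), the residual
$$y_1=y-\sum_{i\in B_0}\tilde m_i\xi_ia_i$$
has $\|y_1\|_Z\le\omega$ with probability at least $1-\delta$. It is independent of the noise outside $B_0$.

**Binary masks.** Set $\tilde m=0$ on every $D_j$, and apply Lemma 4 to $y_1$.

**Signed masks.** The mask that is $+1$ on $S$ and $-1$ on $B\setminus S$ contributes
$$2\sum_{i\in S}\xi_ia_i-v,\qquad\text{where }\ v=\sum_{i\in B}\xi_ia_i .$$
Lemma 4 needs a target independent of $\xi_B$, so we first cancel $v$. With probability at least $1-\delta$, we have $\|v\|_Z\le\omega\le\beta/(4L)$. Lemma 2 and (4) then give signs $\chi_i$, depending only on $\xi_B$, with
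$$\Big|\sum_j2^{-j}\sum_{i\in D_j}\chi_ia_i-v\Big|\le s/2 .$$
On the exceptional event, put $\chi_i=1$.

For $i\in D_j$, expand $\xi_i=\sum_{k\ge1}2^{-k}\zeta_{ik}$ with independent uniform signs $\zeta_{ik}$. Choose $\tilde m_i=\chi_i\zeta_{ij}$. This sets the $j$th digit to $\chi_i$:
$$\tilde m_i\xi_i=2^{-j}\chi_i+Q_i,\qquad Q_i=\sum_{k\ne j}2^{-k}\chi_i\zeta_{ij}\zeta_{ik}.$$
Given $\xi_B$ and $y_1$, the signs $\chi_i\zeta_{ij}\zeta_{ik}$ with $k\ne j$ are still independent and uniform. Hence $Q$ is independent of $(\xi_B,y_1)$, and its entries are independent, centered and bounded.

The blocks $D_j$ together contribute $v+AQ$, up to an error $s/2$. The vector $(y_1-AQ)/2$ is independent of $\xi_B$. By (5), its $Z$-norm is at most $\omega$ with probability $1-O(\delta)$. Apply Lemma 4 to this vector, and use the resulting set $S$ to define the mask on $B$. The two copies of $v$ cancel, and the total error is at most $s/2+2\cdot s/4=s$. ∎

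### F.6 Proof of Lemma 6

Let $T_1$ be $\beta$-random, and let $T_2$ be an independent $(\frac12-3\beta)$-random set. We may couple these sets with $T$ so that $T\supseteq T_1\cup T_2$.

Let $E$ be the span of the eigenvectors of $\Sigma_{T_1}$ with eigenvalues below $\beta/2$, and let $J=\dim E$. Write $X|_E$ for the compression of a matrix $X$ to $E$. Put $X=\Sigma_{T_2}+N\preceq2I$.

**Reduction to $E$.** Decompose $\theta=\theta_E+\theta_\perp$. Since $\Sigma_T\succeq\frac12(\Sigma_{T_1}+\Sigma_{T_2})$,
$$\theta^\top(\Sigma_T+N)\theta\ge\tfrac\beta4\big(|\theta_\perp|^2+\theta^\top X\theta\big).$$
Also $\theta_E^\top X\theta_E\le2\theta^\top X\theta+4|\theta_\perp|^2$. Together these give
$$\Sigma_T+N\succeq\tfrac\beta{20}\big(X|_E\oplus I_{E^\perp}\big).$$
Every eigenvalue $\mu$ of $X|_E$ is at most $2$, so $1+C\kappa/\sqrt\mu\le2/\sqrt\mu$. The product in the lemma is therefore at most
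$$(1+C\kappa)^r\,2^J\det(X|_E)^{-1/2}, \tag{11}$$
where an empty determinant equals $1$.

**Greedy exposure of $T_2$.** Condition on $T_1$. We use a quantitative form of the greedy argument for matroid sampling [25]. Project the $a_i$ and the columns of $N^{1/2}$ onto $E$. This gives at most $2d$ vectors. Call those coming from $N^{1/2}$ *free*.

Repeatedly examine the unexamined vector that is farthest from the span of those accepted so far. Accept it if it is free or if its index lies in $T_2$, and reject it otherwise. Stop after $J$ acceptances. The free vectors span $E$, so the procedure terminates with a basis of $E$.

Let $S$ be the set of rejected indices. Let $\rho_1,\dots,\rho_J$ be the distances at the acceptances, and let $v_1,\dots,v_J$ be the corresponding orthonormal Gram–Schmidt basis. Every accepted vector contributes to $X$, so
$$\det(X|_E)\ge\prod_k\rho_k^2 .$$
Every vector that is never rejected has a component of size at most $\rho_k$ along $v_k$. Indeed, just before the $k$th acceptance it was either already accepted or still unexamined. Hadamard's inequality gives
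$$\det\big((\Sigma_{S^c}+N)|_E\big)\le\prod_k2d\rho_k^2\le(2d)^J\det(X|_E). \tag{12}$$

**Using the load.** The matrix $(I+N)^{-1/2}(\Sigma_{S^c}+N)(I+N)^{-1/2}$ is at most $I$ and has determinant $4^{-\mathcal I(S)}$. By interlacing, each of its compressions has determinant at least $4^{-\mathcal I(S)}$. Compressing to $(I+N)^{1/2}E$ yields
$$\det\big((\Sigma_{S^c}+N)|_E\big)\ge4^{-\mathcal I(S)}\det\big((I+N)|_E\big)\ge4^{-(1-\varepsilon)|S|}. \tag{13}$$

Given the past, each examination ends in rejection with probability at most $q=\frac12+3\beta$. Since $\beta\le\varepsilon/12$, we have $q\,2^{1-\varepsilon}<1$. Summing a geometric series for the run of rejections before each acceptance gives
$$\mathbb E\big[2^{(1-\varepsilon)|S|}\,\big|\,T_1\big]\le(1-q2^{1-\varepsilon})^{-J}.$$
With (12) and (13), this shows that
$$\mathbb E\big[\det(X|_E)^{-1/2}\,\big|\,T_1\big]\le(C\sqrt d)^J .$$

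Finally, average (11) over $T_1$. By Lemma 1(b) and Assumption 2, the expectation in the lemma is at most
$$(1+C\kappa)^r\Big(1+\sum_{j\ge1}\big(Cd^{3/2}e^{-\beta/(8\ell)}\big)^j\Big)=1+O(\delta).\qquad∎$$
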